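# A Short Proof of the Convergence Rate of Fast Gradient Descent with a (δ, L)-Model of Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the Gasnikov–Tyurin bound for the adaptive fast gradient method with a (δ, L)-model and inexactly solved auxiliary problems. The algorithm, assumptions, and constants are the original ones. In each auxiliary problem, the prox-function is replaced by its tangent plane at the computed point, and the resulting functions are added. No three-point identity or subdifferential calculus is needed, and no Lyapunov function has to be introduced.

**Keywords:** fast gradient descent, model of function, inexact oracle, prox-function, conditional gradient method

## 1. INTRODUCTION

### 1.1. Motivation

A step of a first-order method usually minimizes a model of the objective plus a distance to the previous point. Gasnikov and Tyurin [1], extending the inexact oracle of [2], analyzed the fast gradient method when the model is any convex minorant with error at most $\frac L2\|x-y\|^2+\delta$, the constant $L$ is unknown, and the steps are computed approximately. Their main result [1, Theorem 2] covers composite, proximal, universal, and conditional gradient methods at once, so a simple proof of it is useful.

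The proof in [1] follows the scheme of Auslender and Teboulle [3] and Tseng [4], and later extensions [5–7] build on it. A subgradient of the auxiliary objective is split by the sum rule. The Chen–Teboulle identity [8] then gives a three-point inequality. This inequality is inserted into a chain of estimates for the Lyapunov function $A_k(F(x_k)-F(x_*))+V(x_*,u_k)$. Together with Nesterov's estimate of the increments of $\sqrt{A_k}$ [9], this scheme is the shortest earlier route to the theorem that we know. Other approaches use contracted objectives [10] or Fenchel duality [11], but they are stated for composite problems rather than general models.

Our proof rests on one observation: *an approximate solution of the auxiliary problem remains an approximate minimizer when the prox-function is replaced by its tangent plane at that solution.* When the modified objectives are added, the intermediate tangent planes cancel. The theorem then follows because the minimum of a sum is at least the sum of the minima.

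This observation has close relatives. For linear models and exact steps, it is the variational condition that defines the iterates in [12]. The cancellation of successive gradients of the prox-function is used in [11], and the invariance of Bregman divergences under affine terms is used in [10]. Our contribution is a simpler derivation, not a new mechanism of acceleration.

Section 2 recalls the setting and the method. Section 3 contains the whole proof. Section 4 treats the gradient and conditional gradient methods and compares the proof with the known ones. The Appendix deals with auxiliary problems solved to a given accuracy in function value.

## 2. THE FAST GRADIENT METHOD WITH A (δ, L)-MODEL

The setting is that of [1]. Let $Q\subseteq\mathbb R^n$ be closed and convex, let $\|\cdot\|$ be a norm, and let $F:Q\to\mathbb R$ be continuous and convex. The problem

$$F(x)\to\min_{x\in Q}\tag{1}$$

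is assumed to have a solution.

**Definition 1.** A *prox-function* $d:Q\to\mathbb R$ is 1-strongly convex with respect to $\|\cdot\|$ and continuously differentiable on $\operatorname{int}Q$. Its *Bregman divergence* is the gap between $d$ and a tangent plane:

$$V(x,y)=d(x)-\big[d(y)+\langle\nabla d(y),x-y\rangle\big]\ge\tfrac12\|x-y\|^2.\tag{2}$$

The inequality in (2) is the first-order form of strong convexity. As in [1], $d$ is understood to be differentiable at the points $u_k$ generated below, since they serve as second arguments of $V$.

**Definition 2.** A *$(\delta,L)$-model* of $F$ at $y$ consists of a number $F_\delta(y)$ and a convex function $\psi_\delta(\cdot,y)$ such that $\psi_\delta(y,y)=0$ and

$$0\le F(x)-F_\delta(y)-\psi_\delta(x,y)\le\tfrac L2\|x-y\|^2+\delta\quad\forall x\in Q.\tag{3}$$

At $x=y$, this reads

$$F_\delta(y)\le F(y)\le F_\delta(y)+\delta.\tag{4}$$

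**Definition 3.** A point $u\in Q$ is a *$\tilde\delta$-solution* for a convex function $\phi$ if some $h\in\partial\phi(u)$ satisfies

$$\langle h,x-u\rangle\ge-\tilde\delta\quad\forall x\in Q.\tag{5}$$

At step $k+1$, the oracle returns a $(\delta_k,L)$-model at any requested point. The initial guess $L_0$ is taken to be at most $L$. If it is larger, $L$ should be replaced by $L_0$ throughout.

**Algorithm**

**Input:** $x_0\in Q$, $N\ge1$, $L_0>0$, and tolerances $\delta_k,\tilde\delta_k\ge0$ for $0\le k<N$.

**Step 0:** $u_0=x_0$, $A_0=0$.

**Step k + 1:** Start with the trial value $L_{k+1}=L_k/2$. Define $\alpha_{k+1}>0$, $A_{k+1}$, and $y_{k+1}$ by

$$A_{k+1}=A_k+\alpha_{k+1}=L_{k+1}\alpha_{k+1}^2,\qquad y_{k+1}=\frac{\alpha_{k+1}u_k+A_kx_k}{A_{k+1}}.\tag{6}$$

Compute a $\tilde\delta_k$-solution $u_{k+1}$ for

$$\phi_{k+1}(x)=V(x,u_k)+\alpha_{k+1}\psi_{\delta_k}(x,y_{k+1}),\tag{7}$$

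and put

$$x_{k+1}=\frac{\alpha_{k+1}u_{k+1}+A_kx_k}{A_{k+1}}.\tag{8}$$

The step is accepted if

$$F_{\delta_k}(x_{k+1})\le F_{\delta_k}(y_{k+1})+\psi_{\delta_k}(x_{k+1},y_{k+1})+\tfrac{L_{k+1}}2\|x_{k+1}-y_{k+1}\|^2+\delta_k.\tag{9}$$

Otherwise it is recomputed with $L_{k+1}$ doubled.

**Remark 1.** By (3) and (4), test (9) is passed whenever $L_{k+1}\ge L$. Thus only values below $L$ are doubled, every step terminates, and $L_k\le2L$ for all $k$.

From now on, all symbols refer to accepted steps.

## 3. THE CONVERGENCE RATE VIA TANGENT PLANES OF THE PROX-FUNCTION

Write the model used at step $k+1$ and the tangent plane of $d$ at $u_k$ as

$$m_{k+1}(x)=F_{\delta_k}(y_{k+1})+\psi_{\delta_k}(x,y_{k+1}),\qquad \ell_k(x)=d(u_k)+\langle\nabla d(u_k),x-u_k\rangle.$$

Up to an additive constant, $\phi_{k+1}$ equals $\alpha_{k+1}m_{k+1}+d-\ell_k$. Replacing $d$ by $\ell_{k+1}$ gives the convex function

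$$w_{k+1}=\alpha_{k+1}m_{k+1}+\ell_{k+1}-\ell_k.$$

Since $m_{k+1}\le F$ and $\ell_N\le d$, these functions satisfy

$$\sum_{k=0}^{N-1}w_{k+1}(x)\le A_NF(x)+\ell_N(x)-\ell_0(x)\le A_NF(x)+V(x,x_0)\quad\forall x\in Q.\tag{10}$$

The first lemma shows that $u_{k+1}$ nearly minimizes $w_{k+1}$. The second bounds the value there from below.

**Lemma 1.** *If $x\in Q$, then $w_{k+1}(x)\ge w_{k+1}(u_{k+1})-\tilde\delta_k$.*

**Proof.** Omit the index $k+1$, and let $z_t=u+t(x-u)$ for $0<t\le1$. The function $w$ is convex and differs from $\phi-V(\cdot,u)$ by a constant. Definition 3 gives $\phi(z_t)-\phi(u)\ge t\langle h,x-u\rangle\ge-t\tilde\delta_k$. Hence

$$w(x)-w(u)\ge\frac{w(z_t)-w(u)}t=\frac{\phi(z_t)-\phi(u)-V(z_t,u)}t\ge-\tilde\delta_k-\frac{V(z_t,u)}t.\tag{11}$$

The last fraction tends to zero as $t\to0$, because $d$ is differentiable at $u$. ∎

**Lemma 2.** *Each step satisfies $w_{k+1}(u_{k+1})\ge A_{k+1}F(x_{k+1})-A_kF(x_k)-2\delta_kA_{k+1}$.*

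**Proof.** We have

$$\begin{aligned}
A_kF(x_k)+w_{k+1}(u_{k+1})
&\overset{①}{\ge}A_km_{k+1}(x_k)+\alpha_{k+1}m_{k+1}(u_{k+1})+\tfrac12\|u_{k+1}-u_k\|^2\\
&\overset{②}{\ge}A_{k+1}\Big(m_{k+1}(x_{k+1})+\tfrac{L_{k+1}}2\|x_{k+1}-y_{k+1}\|^2\Big)\\
&\overset{③}{\ge}A_{k+1}\big(F(x_{k+1})-2\delta_k\big).
\end{aligned}\tag{12}$$

Here ① uses $F\ge m_{k+1}$ and $(\ell_{k+1}-\ell_k)(u_{k+1})=V(u_{k+1},u_k)$, together with (2). Step ② is the convexity of $m_{k+1}$ applied to (8). Its two quadratic terms are equal, because $A_{k+1}(x_{k+1}-y_{k+1})=\alpha_{k+1}(u_{k+1}-u_k)$ and $A_{k+1}=L_{k+1}\alpha_{k+1}^2$. Step ③ is test (9) followed by (4) at $x_{k+1}$. ∎

**Theorem 1** (Theorem 2 of [1]). *For any solution $x_*$ of (1) with $V(x_*,x_0)\le R^2$, the output of the algorithm satisfies*

$$F(x_N)-F(x_*)\le\frac{8LR^2}{(N+1)^2}+\frac{2\sum_{k=0}^{N-1}\delta_kA_{k+1}}{A_N}+\frac{8L\sum_{k=0}^{N-1}\tilde\delta_k}{(N+1)^2}.$$

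**Proof.** By (10), the two lemmas, and $A_0=0$,

$$A_NF(x_*)+R^2\ge\sum_{k=0}^{N-1}w_{k+1}(x_*)\ge A_NF(x_N)-\sum_{k=0}^{N-1}\big(2\delta_kA_{k+1}+\tilde\delta_k\big).\tag{13}$$

We bound $A_N$ as in [9]. By (6) and Remark 1,

$$\sqrt{A_{k+1}}-\sqrt{A_k}=\frac{\alpha_{k+1}}{\sqrt{A_{k+1}}+\sqrt{A_k}}\ge\frac{\alpha_{k+1}}{2\sqrt{A_{k+1}}}=\frac1{2\sqrt{L_{k+1}}}\ge\frac1{\sqrt{8L}}.$$

Also $\sqrt{A_1}=1/\sqrt{L_1}\ge2/\sqrt{8L}$. Therefore $A_N\ge(N+1)^2/(8L)$, and dividing (13) by $A_N$ proves the theorem. ∎

## 4. CONSEQUENCES

### 4.1. The Gradient Descent Method

The nonaccelerated method of [1] is the algorithm of Section 2 with $A_k$ reset to zero before every step. Then $\alpha_{k+1}=1/L_{k+1}$, $y_{k+1}=u_k=x_k$, and $x_{k+1}=u_{k+1}$. Lemmas 1 and 2 concern a single step, so they apply and give

$$w_{k+1}(x_*)\ge\alpha_{k+1}\big(F(x_{k+1})-2\delta_k\big)-\tilde\delta_k.$$

Inequality (10) holds with $S_N=\sum_{k=0}^{N-1}\alpha_{k+1}\ge N/(2L)$ in place of $A_N$. For $\bar x_N=S_N^{-1}\sum_{k=0}^{N-1}\alpha_{k+1}x_{k+1}$, summation and the convexity of $F$ yield

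$$F(\bar x_N)-F(x_*)\le\frac{2LR^2}N+\frac{2L}N\sum_{k=0}^{N-1}\tilde\delta_k+\frac2{S_N}\sum_{k=0}^{N-1}\alpha_{k+1}\delta_k.$$

This is Theorem 1 of [1].

### 4.2. Comparison with the Known Proofs

Section 3 simplifies the scheme of [1, 3, 4] in three ways.

1. The auxiliary problem enters only through the chord inequality (11). No subgradient is split into parts, and no identity between Bregman divergences is verified or quoted.
2. The one-step chain (12) has three links and contains neither the comparison point nor the error $\tilde\delta_k$. The usual chain carries both, along with three Bregman divergences. In [1, Lemma 4], it has eight links.
3. No Lyapunov function or estimate sequence has to be chosen. The functions being added are read off from the auxiliary problems.

The underlying inequalities are the classical ones. Rewritten in terms of $V$, Lemma 1 is the inexact three-point inequality, and the two lemmas together imply the usual Lyapunov estimate. Step ② is the similar-triangles computation of [3, 4]. The bound on $A_N$ avoids the induction and quadratic formula used in [1], but that saving is due to [9]. Thus the gain over a compressed version of Tseng's argument is smaller than the gain over [1], and consists of the three items above.

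### 4.3. The Conditional Gradient Method

Let $Q$ have diameter at most $D$, and let $u_{k+1}$ minimize $m_{k+1}$ over $Q$. Steps ② and ③, Remark 1, and the bound on $A_N$ depend neither on $d$ nor on how $u_{k+1}\in Q$ is chosen. Since $m_{k+1}(u_{k+1})\le F(x_*)$ and $m_{k+1}(x_k)\le F(x_k)$, we get

$$A_{k+1}\big(F(x_{k+1})-2\delta_k\big)\le A_kF(x_k)+\alpha_{k+1}F(x_*)+\tfrac12D^2.$$

Summation gives

$$F(x_N)-F(x_*)\le\frac{4LD^2}{N+1}+\frac2{A_N}\sum_{k=0}^{N-1}\delta_kA_{k+1}.$$

In [1, Section 4.4], $\delta_k=0$ and $V\le R_Q^2$ on $Q\times Q$, so one may take $D^2=2R_Q^2$. Our bound is then $8LR_Q^2/(N+1)$, half the leading term obtained there. For linear models and prescribed step sizes, estimates of this kind are due to Lan [13].

## 5. CONCLUSIONS

Both convergence theorems of [1] follow from linearizing the prox-function in each auxiliary problem and adding the results. The two kinds of error are handled separately: the error of the auxiliary solution appears only in Lemma 1, and the error of the model only in Lemma 2. A different notion of approximate solution therefore requires changing only Lemma 1.

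## APPENDIX

The Appendix of [1] discusses how Definition 3 relates to accuracy in function value. The conversion in [5, formula (23)] requires the whole auxiliary objective to have a Lipschitz gradient. For Theorem 1, smoothness of the prox-function alone is enough.

Suppose that $Q$ has diameter at most $D$ and that $V(z,u)\le\frac M2\|z-u\|^2$. Instead of (5), assume

$$\phi_{k+1}(u_{k+1})\le\inf_Q\phi_{k+1}+\varepsilon_k,\qquad0<\varepsilon_k\le\tfrac12MD^2.$$

The first two relations in (11) give

$$w_{k+1}(x)-w_{k+1}(u_{k+1})\ge-\frac{\varepsilon_k}t-\frac{MD^2t}2,\qquad0<t\le1.$$

At $t=\sqrt{2\varepsilon_k/(MD^2)}$, the right-hand side equals $-D\sqrt{2M\varepsilon_k}$. Hence Lemma 1 and Theorem 1 hold with $\tilde\delta_k=D\sqrt{2M\varepsilon_k}$, even for a nonsmooth model. For Euclidean composite problems, a square-root dependence on $\varepsilon_k$ is known from [14].
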